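# UP TO THE DIMENSION COUNT: IDENTIFIABLE STRUCTURES FOR GENERIC MULTICHANNEL DICTIONARIES

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

We ask when a signal $X=\mathbf AS\Phi^T$, with $M$ channels and $T$ samples, determines its coefficient matrix $S$. For a redundant mixing matrix $\mathbf A$ and a redundant dictionary $\Phi$, sparsity alone guarantees uniqueness only up to $\min(M,T)/2$ coefficients, although $X$ has $MT$ entries.

We prove that for generic $\mathbf A$ and $\Phi$ one condition removes this loss. If a support $I$ has at most $R$ entries per column and $C$ per row, with $R/M+C/T\le1$, then its atoms have rank exactly $\min(|I|,MT)$. The condition is sharp to within one unit in $R$ and $C$, and does not involve the number of sources or atoms. It gives identifiable structures with $\lfloor MT/2\rfloor$ coefficients, and uniqueness of almost every representation with $MT-1$ coefficients. When each source has two atoms of its own, it also gives blind identifiability within one sample of the parameter count.

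The method yields exact counts for low-rank matrix completion as well. It proves the minimum degree conjecture of Krivelevich, Lew and Michaeli on graph rigidity up to an additive 1, in every dimension.

## 1. INTRODUCTION

A sparse representation can only be interpreted if the signal determines it. Gribonval and Nielsen [1] observed that this depends on the shape of the support as well as on its size. They called a family $\mathcal S$ of supports an *identifiable structure* if no signal has two distinct representations with supports in $\mathcal S$. Their main example was the multichannel model of underdetermined source separation,
$$X=\mathbf AS\Phi^T=\sum_{n,k}s_{nk}\,\mathbf a_n\phi_k^T. \tag{1}$$

In this model size alone is a poor guide, since the spark of a Kronecker product is the smaller of the sparks of its factors [2]. The structures of [1], and the hierarchical structures of [3], go further by limiting the number of active atoms or of active sources. Dasarathy, Shah, Bhaskar and Nowak [4] bound instead the number of entries in each row and column. They recover a given square matrix of this kind from random binary factors, with logarithmic oversampling.

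For generic factors, the independent sets of atoms form the *tensor matroid*. It is dual [5] to the bipartite rigidity matroid of [6], and it governs matrix completion and maximally recoverable product codes. The natural counting conditions were conjectured to describe it [7], but they do not [8]. Combinatorial descriptions are known when a factor has very small dimension or codimension; see [5, 9], and [10] for recent structural results. We find a sharp range, valid in all dimensions, in which cardinality alone decides independence.

Throughout, $\mathbf A=[\mathbf a_n]$ is $M\times N$ and $\Phi=[\phi_k]$ is $T\times K$. Normalizing their columns has no effect on our results. For $I\subseteq[1,N]\times[1,K]$, put
$$\mathrm{col}_k(I)=\{n:(n,k)\in I\},\qquad \mathrm{row}_n(I)=\{k:(n,k)\in I\},$$
$$R(I)=\max_k|\mathrm{col}_k(I)|,\qquad C(I)=\max_n|\mathrm{row}_n(I)|.$$
The *rank* of $I$ is the rank of the family $\{\mathbf a_n\phi_k^T:(n,k)\in I\}$, and $I$ is *independent* if its rank is $|I|$. For any factors, an independent set satisfies
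$$R(I)\le M,\qquad C(I)\le T,\qquad |I|\le MT. \tag{2}$$
A property holds *generically* if it holds outside the zero set of a nonzero polynomial. It then holds for almost all real, and almost all complex, parameters.

**Definition 1** *A support $I$ is* spread *if $R(I)/M+C(I)/T\le1$. We write $\mathcal S_{R,C,m}$ for the family of supports with $R(I)\le R$, $C(I)\le C$ and $|I|\le m$.*

Section 2 introduces the quantity on which the proofs rest. Section 3 establishes our main result.

**Theorem 1** *For generic $\mathbf A$ and $\Phi$, every spread support $I$ has rank $\min(|I|,MT)$. Consequently $\mathcal S_{R,C,m}$ is an identifiable structure whenever*
$$\frac RM+\frac CT\le\frac12\qquad\text{and}\qquad m\le\frac{MT}2. \tag{3}$$

Thus the necessary conditions (2) become sufficient once the first two are halved. The third needs no change.

Section 3 goes on to show that the theorem is sharp, and treats the case where $\mathbf A$ is unknown. Section 4 applies the method to matrix completion and graph rigidity.

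The proof borrows three ideas. Orthogonal representations of graphs go back to Lovász; see [11]. Stratifying linear relations by their rank is familiar from Belkale's proof of Horn's conjecture [12]. Lemma 2 below is an algebraic analogue of Kahn's entropy argument for bipartite graphs [13].

## 2. ABSTRACT DIMENSION ESTIMATES

### 2.1. Generic parameters

By Chevalley's theorem, each property considered below defines a constructible set over $\mathbb Q$. It therefore holds generically if it holds when the parameters are algebraically independent over $\mathbb Q$. We work with such complex parameters, and write $\operatorname{trdeg}$ for transcendence degree.

### 2.2. Defects

**Definition 2** *Let $x_1,x_2,\dots$ be a finite sequence in $\mathbb C^s$ and let $\mathbb F_0$ be a subfield of $\mathbb C$. Let $\mathbb F_v$ be the field generated over $\mathbb F_0$ by the coordinates of $x_1,\dots,x_v$. The* defect *of $x_v$ is*
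$$\delta_v=s-\operatorname{trdeg}(\mathbb F_v/\mathbb F_{v-1})\in\{0,\dots,s\}.$$

Transcendence degree is additive in towers, so $\delta_1+\dots+\delta_v=sv-\operatorname{trdeg}(\mathbb F_v/\mathbb F_0)$.

**Lemma 1** *Let $W$ be a subspace of dimension $p$ spanned by vectors preceding $x_v$.*

1. *If $x_v\in W$, then $\delta_v\ge s-p$.*
2. *If $x_v$ is orthogonal to $W$ for a nondegenerate bilinear form with coefficients in $\mathbb F_0$, then $\delta_v\ge p$.*

**Proof.** The coordinates of $x_v$ satisfy $s-p$ independent linear equations over $\mathbb F_{v-1}$ in the first case, and $p$ in the second. $\square$

### 2.3. Defects of orthogonal families

**Lemma 2** *Let $x_1,\dots,x_N,y_1,\dots,y_K\in\mathbb C^s$, in this order, satisfy $x_n^Ty_k=0$ for all $(n,k)\in I$. Let $\alpha$ be the sum of the defects of the $x_n$ over $\mathbb Q$, and $\beta$ that of the $y_k$. Put*
$$d_k=|\mathrm{col}_k(I)|,\qquad p_k=\dim\operatorname{span}\{x_n:n\in\mathrm{col}_k(I)\}.$$
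*Then*
$$\sum_k(d_k-p_k)(s-p_k)\le C(I)\,\alpha,\qquad \sum_kp_k\le\beta. \tag{4}$$

**Proof.** Fix $k$. Among the vectors $x_n$ with $n\in\mathrm{col}_k(I)$, exactly $d_k-p_k$ lie in the span of the preceding ones. Each of these has defect at least $s-p_k$, by Lemma 1(1). When we sum over $k$, each $x_n$ is counted at most $C(I)$ times. This proves the first inequality. The second is Lemma 1(2). $\square$

## 3. IDENTIFIABILITY OF GENERIC MULTICHANNEL REPRESENTATIONS

### 3.1. The main estimate

If the atoms indexed by $I$ fail to span, some nonzero matrix annihilates all of them. Such a matrix produces an orthogonal family, whose defects we estimate in two ways.

**Lemma 3** *Let the entries of $\mathbf A$ and $\Phi$ be algebraically independent, and let $I$ be nonempty and spread. Suppose that a nonzero $M\times T$ matrix $Y$ satisfies $\mathbf a_n^TY\phi_k=0$ for all $(n,k)\in I$. Then $|I|\le MT-1$. If equality holds, $Y$ has rank $\min(M,T)$.*

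**Proof.** Let $s\ge1$ be the rank of $Y$. Choose $\rho,\gamma>0$ with
$$\rho+\gamma=1,\qquad R(I)\le\rho M,\qquad C(I)\le\gamma T.$$
The statement is invariant under transposition, so we may assume
$$\rho(M-s)\le\gamma(T-s). \tag{5}$$

*Upper bounds on the defects.* Write $Y=P^TBP'$, where $P$ is $s\times M$, $P'$ is $s\times T$, each contains an $s\times s$ identity submatrix, and $B$ is invertible. Rescale $Y$ so that one entry of $B$ equals 1. The vectors
$$x_n=P\mathbf a_n,\qquad y_k=BP'\phi_k$$
satisfy the hypothesis of Lemma 2.

The vector $\mathbf a_n$ is a polynomial function of $P$, of $x_n$, and of its own $M-s$ coordinates outside the identity block. Since $P$ has $s(M-s)$ entries outside that block,
$$MN\le s(M-s)+(sN-\alpha)+(M-s)N.$$
In the same way, $\phi_k$ is a rational function of $P'$, $B$, $y_k$ and $T-s$ of its own coordinates. The matrices $P'$ and $B$ add at most $s(T-s)+s^2-1$ to the transcendence degree. Hence
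$$\alpha\le s(M-s),\qquad \alpha+\beta\le s(M-s)+sT-1. \tag{6}$$

*Combination of the bounds.* Put $u=\rho(M-s)$ and $q=u+\gamma s$. By (5), $0<q\le\gamma T$. From (4) and (6),
$$
\begin{aligned}
\sum_k\big[(d_k-p_k)(s-p_k)+qp_k\big]&\le(\gamma T-q)\alpha+q(\alpha+\beta)\\
&\le\gamma Ts(M-s)+q(sT-1)\\
&=sT(u+\gamma M)-q.
\end{aligned}\tag{7}
$$

*Lower bound for one column.* Write $d=d_k$ and $p=p_k$. The corresponding term of (7) equals $qd-(d-p)(q-s+p)$. We claim that
$$(d-p)(q-s+p)\le\frac{d\,u^2}{\rho M}. \tag{8}$$
This is clear if $q-s+p\le0$. Otherwise, use $d-p\le d(\rho M-p)/(\rho M)$, which holds because $d\le\rho M$. The numbers $\rho M-p$ and $q-s+p$ have sum $2u$, so their product is at most $u^2$. This gives (8).

The left side of (7) is therefore at least $\kappa|I|$, where
$$\kappa=q-\frac{u^2}{\rho M}=\frac sM(u+\gamma M)>0.$$
The right side of (7) equals $\kappa MT-q$. We conclude that
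$$MT-|I|\ge q/\kappa\ge1.$$
If $|I|=MT-1$, then $\kappa=q$. This forces $u=0$, that is, $s=M$, and so $Y$ has full rank. $\square$

**Proof of Theorem 1.** Let $I$ be nonempty and spread. If $|I|\ge MT$, Lemma 3 shows that its atoms span.

If $|I|<MT$, add $MT-|I|$ entries, each in a new row and a new column, and extend $\mathbf A$ and $\Phi$ generically. This leaves $R(I)$ and $C(I)$ unchanged. The enlarged family spans and has $MT$ elements, so it is a basis. Hence $I$ is independent.

Under (3), the union of two members of $\mathcal S_{R,C,m}$ is spread and has at most $MT$ elements. It is therefore independent, which gives identifiability. $\square$

The proof works in every characteristic, with the prime field in place of $\mathbb Q$. In coding terms, every spread set of $MT$ positions is an information set of the product of two generic codes of dimensions $M$ and $T$.

### 3.2. Sharpness

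The bound $m\le MT/2$ is forced by dimension when $N$ and $K$ are large. The next example concerns the other condition.

**Lemma 4** *Suppose that $(T-1)R+(M-1)C\ge MT$ and that $N,K$ are large enough. Then $\mathcal S_{R,C,MT}$ contains a support that is dependent for every $\mathbf A$ and $\Phi$.*

**Proof.** Take $M-1$ rows with $C$ entries each and $T-1$ columns with $R$ entries each. Place them so that distinct groups share no row or column. Choose $v\ne0$ annihilating the $M-1$ corresponding vectors $\mathbf a_n$, and $w\neq0$ annihilating the $T-1$ corresponding vectors $\phi_k$. The matrix $vw^T$ annihilates all these atoms, so any $MT$ of them are dependent. $\square$

If $R<M$, $C<T$ and $R/M+C/T>1$, then
$$(T-1)(R+1)+(M-1)(C+1)=TR+MC+(M-R)+(T-C)-2>MT.$$
So the threshold in Definition 1 is correct to within one unit in $R$ and $C$.

Genericity cannot be replaced by a full spark assumption. Take $\mathbf a_n=(t_n^j)_{0\le j<M}$ and $\phi_n=(t_n^j)_{0\le j<T}$ with distinct $t_n$. Both factors have full spark, yet the diagonal atoms span at most $M+T-1$ dimensions.

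### 3.3. Uniqueness among all representations

Identifiability only compares representations within a structure. For almost all coefficients, the competitor may be arbitrary.

**Corollary 1** *Let $\mathbf A,\Phi$ be generic, and suppose that*
$$\frac{R(I)+1}M+\frac{C(I)+1}T\le1,\qquad |I|\le MT-1.$$
*Then every $S$ supported on $I$, outside a finite union of proper subspaces, is the unique sparsest representation of $\mathbf AS\Phi^T$.*

**Proof.** By Theorem 1, $I\cup\{e\}$ is independent for every index $e$. Let $|J|\le|I|$, and suppose that the span of the atoms of $J$ contains that of $I$. The two spans are then equal, so $J\subseteq I$ and hence $J=I$. For every other such $J$, the coefficients on $I$ whose signal is representable on $J$ form a proper subspace. $\square$

### 3.4. Unknown mixing matrix

In blind separation the mixing matrix must be found too. It contributes $N(M-1)$ parameters, so generic identifiability requires $|I|+N(M-1)\le MT$. Call an atom $k$ *private* to source $n$ if $\mathrm{col}_k(I)=\{n\}$. The observer need not know which atoms are private.

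**Theorem 2** *Suppose that every source has at least two private atoms, that $T>N+1$, and that*
$$\frac{R(I)}M+\frac{C(I)}{T-N-1}\le1,\qquad |I|+N(M-1)\le M(T-1).$$
*Let $\mathbf A$, $\Phi$ and $S$, with support $I$, be generic. If $\mathbf A'$ is any $M\times N$ matrix and*
$$\mathbf A'S'\Phi^T=\mathbf AS\Phi^T,\qquad |\operatorname{supp}S'|\le|I|,$$
*then $(\mathbf A',S')$ equals $(\mathbf A,S)$ up to permutation and scaling of the sources.*

**Proof.** Put $D=|I|+N(M-1)$ and $w_n=\sum_ks_{nk}\phi_k$. The image of the differential of $(\mathbf A,S)\mapsto\mathbf AS\Phi^T$ is
$$\mathcal T=\operatorname{span}\{\mathbf a_n\phi_k^T:(n,k)\in I\}+\sum_n\mathbb C^Mw_n^T.$$
Each $\mathbf a_nw_n^T$ lies in the first summand, so $\dim\mathcal T\le D$.

*The space $\mathcal T$.* Fix $k$. For each $n$, choose a private atom $k(n)\ne k$ and replace $\phi_{k(n)}$ by $w_n$. This invertible change preserves algebraic independence and leaves the first summand of $\mathcal T$ unchanged.

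Pass to the quotient of $\mathbb C^T$ by the span of $w_1,\dots,w_N,\phi_k$. The remaining atoms become generic vectors in dimension $T-N-1$. The remaining support is spread there, and its size is
$$|I|-N-|\mathrm{col}_k(I)|\le M(T-N-1).$$
It is independent by Theorem 1. Hence
$$\dim(\mathcal T+\mathbb C^M\phi_k^T)=M(N+1)+|I|-N-|\mathrm{col}_k(I)|=D+M-|\mathrm{col}_k(I)|.$$
The intersection of $\mathcal T$ with $\mathbb C^M\phi_k^T$ has dimension at least $|\mathrm{col}_k(I)|$. It follows that
$$\dim\mathcal T=D,\qquad \mathcal T\cap\mathbb C^M\phi_k^T=\operatorname{span}\{\mathbf a_n\phi_k^T:n\in\mathrm{col}_k(I)\}. \tag{9}$$

*The competitor.* Set to zero any row of $S'$ for which $\mathbf a_n'=0$; we will see that there is none. Let $J=\operatorname{supp}S'$, and define $\mathcal T'$ from $(\mathbf A',S')$ as above.

Each partial derivative with respect to an entry of $\mathbf A$, or a nonzero entry of $S$, extends to a derivation of $\mathbb C$ that vanishes on the entries of $\Phi$. Applying these derivations to $\mathbf AS\Phi^T=\mathbf A'S'\Phi^T$ gives $\mathcal T\subseteq\mathcal T'$. On the other hand,
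$$\dim\mathcal T'\le\operatorname{rank}\{\mathbf a'_n\phi_k^T:(n,k)\in J\}+N(M-1)\le D.$$
So $\mathcal T'=\mathcal T$, $|J|=|I|$, and the matrices $\mathbf a'_n\phi_k^T$ with $(n,k)\in J$ are independent.

By (9), $|\mathrm{col}_k(J)|\le|\mathrm{col}_k(I)|$ for every $k$. Since $|J|=|I|$, equality holds throughout. Applied to a private atom of source $n$, (9) now shows that some column of $\mathbf A'$ is a nonzero multiple of $\mathbf a_n$.

The hypotheses give $1\le R(I)<M$, so the $\mathbf a_n$ are pairwise nonparallel. After permuting and scaling, we thus have $\mathbf A'=\mathbf A$. Any $R(I)+1$ columns of $\mathbf A$ are independent, so (9) gives $J=I$. Independence then gives $S'=S$. $\square$

## 4. BEYOND MULTICHANNEL DICTIONARIES

### 4.1. Example: matrix completion

We use the standard connection between completion and stresses [5, 14]. The matrices of size $N\times K$ and rank at most $r$ form a variety of dimension $r(N+K-r)$.

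**Corollary 2** *Let $Z$ be a generic $N\times K$ matrix of rank $r$, where $1\le r<\min(N,K)$. Suppose that the set $I$ of missing entries satisfies*
$$\frac{R(I)}{N-r}+\frac{C(I)}{K-r}\le1.$$
*If at least $r(N+K-r)$ entries are observed, there are finitely many completions of rank at most $r$. If at least $r(N+K-r)+1$ are observed, $Z$ is the only one.*

**Proof.** Put $M=N-r$ and $T=K-r$, so that $NK-MT=r(N+K-r)$. We may assume $M\le T$. Write $Z=UV^T$ with $U,V$ generic. Choose $\mathbf A$ and $\Phi$, with algebraically independent entries, whose kernels are the column spaces of $U$ and $V$. The tangent space at $Z$ is
$$\mathcal T=\{\dot UV^T+U\dot V^T\}=\{S:\mathbf AS\Phi^T=0\}.$$
Let $\pi$ denote restriction to the observed entries. If $|I|\le MT$, Theorem 1 says that $\pi$ is injective on $\mathcal T$. This gives the first assertion.

Now let $0<|I|<MT$. Enlarge $I$ to size $MT-1$ as in the proof of Theorem 1. By Lemma 3 there is a matrix $Y$ of rank $M$ such that $\Omega=\mathbf A^TY\Phi$ vanishes on $I$. This matrix $\Omega$ annihilates $\mathcal T$.

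Let $Z'=U'V'^T$ be any completion, and put $\mathcal T'=\{\dot UV'^T+U'\dot V^T\}$. Differentiating as in Theorem 2 gives $\pi\mathcal T\subseteq\pi\mathcal T'$. Equality holds by dimension, so $\Omega$ annihilates $\mathcal T'$. Thus $U'^T\mathbf A^TY\Phi=0$, which forces $\mathbf AZ'=0$. Each column of $Z'-Z$ then lies in $\ker\mathbf A$ and has at most $M$ nonzero entries. Hence $Z'=Z$. $\square$

### 4.2. The symmetric case

When $\Phi=\mathbf A$ and $S$ is symmetric with zero diagonal, the support is a simple graph. The two-stage ordering of Lemma 2 is then unavailable. We use instead a rank version of the maximum adjacency ordering [15].

**Lemma 5** *Let $H$ be a simple graph with $e$ edges. Let $s\ge1$, and let $\Delta>s/2$ be a real upper bound on the degrees. Suppose that vectors $x_v\in\mathbb C^s$ are orthogonal along the edges of $H$, for a nondegenerate symmetric form over $\mathbb F_0$. Then*
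$$\sum_v\delta_v\ge(1-\theta)e,\qquad\text{where}\quad \theta=\frac L{\Delta(\Delta+1)},\quad L=\Big(\Delta-\frac s2\Big)\Big(\Delta+1-\frac s2\Big).$$

**Proof.** The sum of the defects does not depend on the order. At each step, choose a vertex whose already chosen neighbours span a space of largest dimension. Let $p_v$ be this dimension when $v$ is chosen. By Lemma 1, $\delta_v\ge p_v$.

Consider an edge $vw$ with $v$ before $w$. Let $i$ be the dimension of the span of the neighbours of $w$ that precede $v$. There are two cases.

- If $x_v$ lies in that span, then $\delta_v\ge s-i\ge s-\delta_w$.
- Otherwise, assign the edge to $w$ with label $i$. The choice of $v$ gives $\delta_v\ge p_v\ge i$. The labels assigned to $w$ are distinct and smaller than $\delta_w$.

Define a nondecreasing function on $\{0,\dots,s\}$ by
$$h(j)=\frac L{2(\Delta-j)(\Delta+1-j)}\quad(j\le s/2),\qquad h(s-j)=1-h(j).$$
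Then $h(0)=\theta/2$, and telescoping gives
$$\sum_{i<j}h(i)+\frac{\Delta\theta}2=(\Delta-j)h(j)\qquad(j\le s/2). \tag{10}$$

Let each vertex $w$ pay $h(\delta_w)-\theta/2\ge0$ to each incident edge. Let it also pay $(1-h(\delta_w)-h(i))_+$ to an edge assigned to it with label $i$. In both cases above, the edge receives at least $1-\theta$.

It remains to check that a vertex of defect $j$ pays at most $j$. Its payment is at most
$$\Delta\big(h(j)-\theta/2\big)+\sum_{i<j}\big(1-h(j)-h(i)\big)_+.$$
For $j\le s/2$, this equals $j$ by (10). For $j>s/2$, put $j'=s-j$. By (10), the expression equals
$$\Delta-2(\Delta-j')h(j')=\Delta-\frac L{\Delta+1-j'}.$$
With $t=j-s/2$ we have $(\Delta-j)(\Delta+1-j')=L-t-t^2\le L$. The payment is therefore at most $j$ in this case too. $\square$

**Theorem 3** *Let $H$ be a simple graph with $e$ edges and maximum degree at most $(M-1)/2$. For generic $\mathbf a_v\in\mathbb C^M$, the matrices $\mathbf a_v\mathbf a_w^T+\mathbf a_w\mathbf a_v^T$, indexed by the edges $vw$, span a space of dimension $\min\big(e,\binom{M+1}2\big)$. If $e<\binom{M+1}2$, they are annihilated by an invertible symmetric matrix.*

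**Proof.** We may assume $e\ge1$. Suppose that a symmetric matrix $Y$ of rank $s\ge1$ annihilates these matrices. Write $Y=P^TBP$, normalized as in Lemma 3. Put $x_v=P\mathbf a_v$ and $\mathbb F_0=\mathbb Q(P,B)$. The argument for (6) gives
$$\sum_v\delta_v\le s(M-s)+\binom{s+1}2-1=(1-\eta)\binom{M+1}2-1,$$
where
$$\eta=\frac{(M-s)(M+1-s)}{M(M+1)}.$$

If $s\le M-2$, apply Lemma 5 with $\Delta=(M-1)/2$, for which $\theta\le\eta$. If $s\ge M-1$, let $\Delta$ decrease to $s/2$, so that $\theta\to0$. In either case $\sum_v\delta_v\ge(1-\eta)e$. Hence
$$\binom{M+1}2-e\ge\frac1{1-\eta}\ge1,$$
and the last inequality is strict unless $s=M$.

The matrices therefore span when $e\ge\binom{M+1}2$. For smaller $e$, add isolated edges. Reaching $\binom{M+1}2$ edges proves independence, and reaching one fewer produces the invertible annihilator. $\square$

### 4.3. Graph rigidity

Krivelevich, Lew and Michaeli [16] conjectured that a graph on $n$ vertices is generically rigid in $\mathbb R^d$ if its minimum degree is at least
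$$\max\Big\{\frac{n+d}2-1,\ 2d-\frac{d(d+1)}n\Big\}.$$
The second term guarantees the necessary number $dn-\binom{d+1}2$ of edges. Jordán, Liu and Villányi [17] proved the conjecture for $n\ge29d$, and showed that degree $n/2+d$ always suffices.

**Corollary 3** *Let $G$ have $n\ge d+2$ vertices and minimum degree at least $(n+d)/2$. If $G$ has at least $dn-\binom{d+1}2$ edges, it is generically rigid in $\mathbb R^d$. If it has more, it is generically globally rigid.*

**Proof.** We use Gale duality, as in [5]. Put $M=n-d-1$. The complement $H$ of $G$ has degrees at most $(M-1)/2$, and
$$\binom n2-\binom{M+1}2=dn-\binom{d+1}2.$$
Take a generic real $M\times n$ matrix $\mathbf A$, and rescale its columns so that the all-ones vector lies in its kernel. Complete this vector to a basis of the kernel. The other $d$ basis vectors define a placement of $G$ in $\mathbb R^d$.

The equilibrium stress matrices of this placement are the matrices $\mathbf A^TY\mathbf A$, with $Y$ symmetric, that vanish on the edges of $H$. By Theorem 3, they form a space of dimension $|E(G)|-dn+\binom{d+1}2$. The placement is therefore infinitesimally rigid.

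If that dimension is positive, Theorem 3 also gives a stress matrix of rank $n-d-1$, which can be taken real. Both properties persist at nearby generic placements. By Connelly's theorem [18], a generic placement with a stress matrix of this rank is globally rigid. $\square$

This proves the conjecture for all $n$ and $d$ with its first term increased by 1. It proves the conjecture as stated when $(n-d)(2d-n)\ge2d$, because the second term is then at least $(n+d)/2$. We have not removed the additive 1 in the remaining range.

## 5. CONCLUSION

For generic factors and spread supports, the product form of a multichannel dictionary costs nothing in rank. Identifiability then holds up to the dimension count, however many sources and atoms are active. The condition $R/M+C/T\le1$ marks, to within one unit, where this stops being true.

These results concern exact uniqueness. They give neither stability bounds nor an efficient decoder. It remains to find explicit factors with the same rank property, and to determine whether a similar law holds for three or more factors.
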